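\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MSPE}{\operatorname{MSPE}}

\begin{document}

\title{Analytic Gaussian Processes with Gaussian Input Location Error:
Nearly Root-$n$ Prediction of Almost Every Path in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-15mm}

\begin{abstract}
We study the prediction of a stationary Gaussian process from $n$ responses on a space-filling design in a bounded region. The inputs are perturbed by unobserved Gaussian errors, and the responses may carry additive Gaussian noise as well. For the isotropic Gaussian correlation function, we show that the mean squared prediction error (MSPE) of the best linear unbiased predictor is $\exp\{-(c_0+o(1))\log n/\log\log n\}$ with an explicit $c_0$. This is slower than every power of $n$. We then show that the slow rate is caused by linearity. Suppose the spectral density has Gaussian tails and is bounded below near the origin. In every dimension, and for almost every sample path, the MSPE of the posterior mean given the path is at most $n^{-1+o(1)}$. The exponent cannot be improved. A second procedure attains the same bound without knowledge of the covariance function or of either noise variance, and it estimates both variances at the same rate. The main tool is an almost Lipschitz stability inequality that holds at almost every path. All proofs are in the Appendix.
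\end{abstract}

\section{Introduction}

Gaussian processes are a standard model for an unknown function in spatial statistics and in computer experiments \citep{stein1999,sacks1989}. In many experiments the input that is delivered differs from the input that was requested. One then observes $f(x_j+\epsilon_j)$, possibly with additional response noise, where $x_j$ is known and $\epsilon_j$ is not. The best linear unbiased predictor of $f(x)$ in this setting is Kriging adjusting for location error (KALE), due to \citet{cressie2003}.

Motivated by actuator errors in the assembly of composite parts, \citet{wang2020} studied this model as the design becomes dense. They found the limit of the mean squared prediction error (MSPE) when the target input is itself noisy. For the value $f(x)$ at an exact input they obtained an upper bound that does not tend to zero, and they left the true behavior open. There is also a more basic question. The responses are not jointly Gaussian, so KALE need not be the best predictor, and one would like to know how much is lost by using it. \citet{cervone2015} computed the best predictor, the posterior mean, by Monte Carlo methods and compared it with KALE numerically. Recent theoretical work by \citet{rahman2026} and \citet{offen2026} treats a fixed sample, with emphasis on small input noise.

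The literature on measurement error suggests that little can be gained. The model is a Berkson regression model \citep{berkson1950}, in which the mean response is the convolution of $f$ with the error density. Nonparametric estimators invert this convolution \citep{delaigle2006}. With Gaussian errors and a bounded design, the optimal rates over classes of finite smoothness are logarithmic \citep{meister2010}. In the related model with classical errors, \citet{zhou2019} obtain polynomial rates for Gaussian process priors by letting the error variance tend to zero. Root-$n$ estimators based on the first two conditional moments are available when $f$ is parametric \citep{lwang2004}.

In this paper, we show that for analytic Gaussian processes a nearly parametric rate is attainable at any fixed noise level. We assume Gaussian input errors, Gaussian or no response noise, and a space-filling design. There are three results. First, for the isotropic Gaussian correlation function, we find the exact logarithmic asymptotics of the MSPE of KALE. It tends to zero more slowly than every power of $n$. Second, suppose that the spectral density has Gaussian tails and is bounded below near the origin, which includes all Gaussian correlation functions. Then in every dimension, and for almost every path, the MSPE of the posterior mean given the path is at most $n^{-1+o(1)}$. The exponent is optimal. Third, the same bound can be attained when the covariance function and both noise variances are unknown. The second and third results concern almost every path. We do not claim the same rate for the MSPE averaged over paths.

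The gain comes from the higher moments of the response. They give access to convolutions of the powers $f^l$, and a perturbation $u$ of $f$ changes $f^l$ by about $lf^{l-1}u$. Multiplication by $f^{l-1}$ moves high frequencies of $u$ to low frequencies, which survive the convolution. Nonlinear structured illumination microscopy uses a similar effect with a known light pattern \citep{gustafsson2005}. Here the pattern is the unknown function itself. Our main task is to prove that a typical path reveals all of its analytic perturbations in this way.

The article is organized as follows. Section \ref{sec:model} describes the model and gives the rate of KALE. Section \ref{sec:best} gives the rate of the best predictor and the stability inequality behind it. Section \ref{sec:est} treats unknown parameters, and Section \ref{sec:disc} lists what remains open. The proofs are collected in the Appendix.

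\section{Prediction under Input Location Error}\label{sec:model}

This section introduces the two predictors that we compare and settles the behavior of the linear one.

\subsection{KALE and the Best Predictor}

Let $f$ be a mean zero stationary Gaussian process on $\RR^d$ with covariance function $\sigma^2\Psi$, where $\sigma>0$ and $\Psi(0)=1$. Let $\Omega\subset\RR^d$ be a compact set with non-empty interior. At the design points $X=\{x_1,\ldots,x_n\}\subset\Omega$, which may change with $n$, we observe
\begin{equation}\label{eq:model}
y_j=f(x_j+\epsilon_j)+\delta_j,\qquad
\epsilon_j\sim N(0,\sigma_\epsilon^2I_d),\qquad \delta_j\sim N(0,\sigma_\delta^2).
\end{equation}
The process and all errors are independent. We assume $\sigma_\epsilon>0$ and $\sigma_\delta\ge0$. We write $p$ for the density of $\epsilon_j$, $Y=(y_1,\ldots,y_n)^T$ for the responses, and $|\cdot|$ for the Euclidean norm. By stationarity we may suppose that $\Omega$ contains a closed cube $Q$ centered at the origin.

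\begin{assum}\label{as:psi}
We have $\Psi(s)=\int e^{i\xi^Ts}S(\xi)d\xi$, where for some constants $C,c>0$ the spectral density satisfies $S(\xi)\le Ce^{-c|\xi|^2}$ for all $\xi$, and $S(\xi)\ge c$ for $|\xi|\le c$.
\end{assum}

\begin{assum}\label{as:X}
The fill distance $h_X=\sup_{x\in\Omega}\min_j|x-x_j|$ is at most $Cn^{-1/d}$.
\end{assum}

Assumption \ref{as:psi} holds for isotropic and anisotropic Gaussian correlation functions, and for band-limited ones such as products of sinc functions. It does not hold for Mat\'ern correlation functions. Assumption \ref{as:X} holds for regular grids in a box, and more generally for quasi-uniform designs without replicates.

KALE and the best predictor are, respectively,
\[
\hat f(x)=\operatorname{Cov}(f(x),Y)\operatorname{Var}(Y)^{-1}Y,
\qquad
\hat f_B(x)=\EE(f(x)\mid Y).
\]
An experimenter faces a single realization of $f$. Besides the usual MSPE of a predictor $\tilde f$, we therefore consider the conditional MSPE
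\[
\MSPE_f(\tilde f(x))=\EE\big[(f(x)-\tilde f(x))^2\mid f\big],
\]
which averages over the errors only.

\subsection{The Mean Squared Prediction Error of KALE}

The following theorem concerns the model of Example 1 in \citet{wang2020}, with response noise allowed. It is proved in Appendix \ref{app:kale}.

\begin{theorem}\label{thm:kale}
Suppose $\Psi(s)=\exp(-\theta|s|^2)$ with $\theta>0$, and Assumption \ref{as:X} holds. Then for every $x\in\RR^d$,
\begin{equation}\label{eq:kale}
\EE(f(x)-\hat f(x))^2=\exp\Big\{-(c_0+o(1))\frac{\log n}{\log\log n}\Big\},
\qquad c_0=\log\Big(1+\frac1{2\theta\sigma_\epsilon^2}\Big).
\end{equation}
The same formula holds for $\MSPE_f(\hat f(x))$ with $o_P(1)$ in place of $o(1)$. In particular, for almost every $f$, $\limsup_n n^{\kappa}\MSPE_f(\hat f(x))=\infty$ for all $\kappa>0$.
\end{theorem}

Thus KALE is consistent in this model, but it has no polynomial rate. Since KALE is the best linear predictor, \eqref{eq:kale} is also a lower bound on the MSPE of stochastic Kriging with any non-random choice of kernel and nugget.

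\section{Comparison Between the Best Predictor and KALE}\label{sec:best}

Our main result shows that the best predictor behaves very differently. Its proof is in Appendix \ref{app:best}. From now on, $\eta\in(0,1/2)$ is a constant that depends only on $d$.

\begin{theorem}\label{thm:best}
Suppose Assumptions \ref{as:psi} and \ref{as:X} hold. For almost every $f$ and every compact set $\Omega'\subset\RR^d$,
\[
\EE\Big[\sup_{x\in\Omega'}(f(x)-\hat f_B(x))^2\,\Big|\,f\Big]
\le \frac{\exp\{(\log n)^{1-\eta}\}}{n}
\]
for all sufficiently large $n$, where the threshold may depend on $f$ and $\Omega'$.
\end{theorem}

\begin{remark}
The set $\Omega'$ need not lie in the design region. The proof gives the same bound for the posterior variance. Hence equal-tailed posterior intervals for $f(x)$ have length at most $n^{-1/2+o_P(1)}$.
\end{remark}

The next proposition, proved in Appendix \ref{app:lower}, shows that the power of $n$ is optimal.

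\begin{prop}\label{prop:lower}
Suppose Assumption \ref{as:psi} holds, and let $x\in\RR^d$. There is no sequence of designs and predictors $\tilde f$ for which $n\MSPE_f(\tilde f(x))\to0$ in probability.
\end{prop}

Theorem \ref{thm:best} follows from a stability inequality. For $M,A>0$, let $\cA(M,A)$ be the set of entire functions $g$ on $\CC^d$ that are real on $\RR^d$ and satisfy
\[
|g(s+it)|\le M\log(3+|s|)\,e^{A|t|^2},\qquad s,t\in\RR^d .
\]
Almost every path belongs to such a set (Lemma \ref{lem:growth}). For a candidate $\vartheta=(g,a,b)$, with input variance $a\ge0$ and response variance $b\ge0$, the characteristic function of the response at $x$ is
\[
\Phi_\vartheta(x,\omega)=e^{-b\omega^2/2}\,\EE_Z\, e^{i\omega g(x+\sqrt aZ)},\qquad Z\sim N(0,I_d).
\]
The true value is $\vartheta_0=(f,\sigma_\epsilon^2,\sigma_\delta^2)$, and we measure the error of $\vartheta$ by
\[
\rho(\vartheta)=\max\Big\{\sup_{s\in\RR^d}|g(s)-f(s)|p(s),\ |a-\sigma_\epsilon^2|,\ |b-\sigma_\delta^2|\Big\}.
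\]
Let $Q^+=Q\times[-1,1]$, and let $\|\cdot\|_E$ denote the supremum norm on a set $E$.

\begin{theorem}\label{thm:stab}
Suppose Assumption \ref{as:psi} holds. For almost every $f$ and every $A>0$ there is a $D_0<\infty$ with the following property. If $\vartheta=(g,a,b)$ satisfies $\rho(\vartheta)=e^{-D}$ with $D_0\le D<\infty$, and $g\in\cA(D^2,A)$, then
\[
\|\Phi_\vartheta-\Phi_{\vartheta_0}\|_{Q^+}\ge\rho(\vartheta)\exp(-D^{1-2\eta}).
\]
\end{theorem}

The right side is $\rho(\vartheta)^{1+o(1)}$, so the inverse problem is almost Lipschitz at $\vartheta_0$. Only the truth has to be typical. The competitor $g$ is subject to a growth bound alone.

\begin{remark}
The words ``almost every'' cannot be dropped. Take $\sigma_\epsilon=1$, $f=0$, the true variances, and $g(s)=e^{-W^2/4}\sin(Ws_1)\in\cA(1,1)$. As $W\to\infty$, $\rho(\vartheta)$ is of order $e^{-W^2/4}$, while $\|\Phi_\vartheta-\Phi_{\vartheta_0}\|_{Q^+}\le2e^{-W^2/2}$.
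\end{remark}

Theorem \ref{thm:stab} is proved in Appendices \ref{app:paths}--\ref{app:stab}. After linearization, one has to detect $g-f$ by integrating it against a polynomial in $(s,f(s))$ of degree much smaller than $D$. An analytic function cannot be too small near a local maximum of $f$ if it is large at a moderate distance from it. We therefore choose a weight that is positive just below the height of this maximum. The difficulty is that $f$ takes the same values on other hypersurfaces. If these contain no critical points, their contribution is analytic in the level. It can then be extrapolated from levels just \emph{above} the maximum, where the maximum itself contributes nothing, and subtracted. We show that a Gaussian path has enough local maxima for which this works.

\section{Parameter Estimation}\label{sec:est}

The predictor $\hat f_B$ requires $\sigma^2\Psi$, $\sigma_\epsilon^2$ and $\sigma_\delta^2$. These are usually estimated by the pseudo-likelihood of \citet{cressie2003}, which uses only $\operatorname{Var}(Y)$. For $\Psi(s)=\exp(-\theta|s|^2)$, this matrix depends on the four parameters only through the three numbers
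\[
\sigma^2+\sigma_\delta^2,\qquad \frac{\sigma^2}{(1+4\theta\sigma_\epsilon^2)^{d/2}},\qquad \frac{\theta}{1+4\theta\sigma_\epsilon^2}.
\]
Identifiability problems of this kind are noted by \citet{cervone2015} and \citet{wang2020}. Nonparametric identification of Berkson models has been obtained with instruments \citep{schennach2013}. For classical errors, \citet{schennachhu2013} showed that the full distribution of the data can replace side information. In model \eqref{eq:model} the full distribution even gives a nearly parametric rate.

Let $m=\lceil(\log n)^5\rceil$ and $\gamma_n=(m^d/n)^{1/2}\log n$. Cut $Q$ into $m^d$ congruent cubic cells, and let $n_I$ be the number of design points in the cell $I$. Assumption \ref{as:X} gives $n_I\ge cn/m^d$ for large $n$. We say that $\vartheta$ \emph{fits the data} if
\begin{equation}\label{eq:fit}
\Big|\frac1{n_I}\sum_{j:\,x_j\in I}\big(e^{i\omega y_j}-\Phi_\vartheta(x_j,\omega)\big)\Big|\le\gamma_n
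\quad\text{for all cells $I$ and all }\omega\in m^{-1}\mathbb Z\cap[-1,1].
\end{equation}
The set $\Theta_M=\cA(M,M)\times[0,M]^2$ is compact under locally uniform convergence, by Montel's theorem. Take the smallest integer $M\in[1,\log n]$ for which some element of $\Theta_M$ fits the data, and let $\hat\vartheta=(\hat g,\hat a,\hat b)$ be a measurable choice of such an element. If there is no such $M$, put $\hat\vartheta=0$. No unknown quantity enters this definition. The following theorem is proved in Appendix \ref{app:est}.

\begin{theorem}\label{thm:est}
Suppose Assumptions \ref{as:psi} and \ref{as:X} hold.

(i) For almost every $f$, every compact set $\Omega'\subset\RR^d$, and all sufficiently large $n$,
\[
\EE\Big[\|\hat g-f\|_{\Omega'}^2+(\hat a-\sigma_\epsilon^2)^2+(\hat b-\sigma_\delta^2)^2\,\Big|\,f\Big]
\le\frac{\exp\{(\log n)^{1-\eta}\}}{n}.
\]

(ii) For every $t\in\RR^d$, the average of $\hat g(s)\hat g(s+t)$ over the ball $|s|\le(\log n)^{1/3}$ converges to $\sigma^2\Psi(t)$ in probability.
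\end{theorem}

In particular, for the Gaussian correlation function all four parameters can be estimated consistently from one realization on a bounded design region.

\section{Conclusions and Discussion}\label{sec:disc}

Under Gaussian input errors and the isotropic Gaussian correlation function, no linear predictor has a polynomial rate. The posterior mean nevertheless recovers almost every path at a nearly root-$n$ rate, in every dimension and even with Gaussian response noise. Unknown parameters do not change the exponent. \citet{wang2020} showed that a nugget is asymptotically sufficient when the target input is noisy. When the target is $f(x)$ itself, our results show that even the best linear adjustment discards most of the available accuracy.

Several questions remain open. Our bounds do not control rare paths well enough to give the rate $n^{-1+o(1)}$ for the unconditional MSPE. The constant $\eta$ produced by the proof is small, so the theorems do not say at which sample size the nonlinear gain becomes visible. We also do not know whether the factor $\exp\{(\log n)^{1-\eta}\}$ can be replaced by a power of $\log n$. Finally, we have not studied the cost of computing $\hat f_B$ or $\hat\vartheta$.

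\appendix

\section{A Lemma about Entire Functions}

In the proofs, $C$ and $c$ are positive constants that may change from line to line. They do not depend on $n$ or on the large parameters $K$, $\ell$ and $D$. Once a path is fixed, they may depend on it. We write $B(x,r)$ for a closed ball in $\RR^d$.

We use the following classical facts, coordinate by coordinate when there are several variables \citep{borwein1995}. Let $P$ be a polynomial of degree $K$ with $\|P\|_{[-1,1]}\le1$. Then $\|P'\|_{[-1,1]}\le K^2$ (Markov), $|P(t)|\le(2|t|)^K$ for real $|t|\ge1$ (Chebyshev), and the absolute values of the coefficients of $P$ sum to at most $3^K$. We also use Cauchy's estimate in the following form. If a holomorphic function is bounded by $1$ on a complex ball of radius $R$, then the degree $j$ part of its Taylor series is at most $(r/R)^j$ at distance $r$ from the center.

\begin{lemma}\label{lem:markov}
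Let $E$ be $Q$ or $Q^+$. There are constants $C$ and $R_0$ with the following property. If $L\ge1$, $F$ is entire, and $|F|\le e^L$ on the complex ball of radius $R_0$ about the origin, then
\[
\|\partial^\alpha F\|_E\le(CL)^{2|\alpha|}\big(\|F\|_E+e^{-L}\big),\qquad|\alpha|\le L.
\]
\end{lemma}

\begin{proof}
Choose $R_0$ so that all unit polydiscs centered in $E$ lie in the ball of radius $R_0/4$. On these polydiscs, $F$ differs from its Taylor polynomial $P$ of degree $\lceil2L\rceil$ by at most $e^L16^{-L}\le e^{-L}$. Hence $\|\partial^\alpha(F-P)\|_E\le\alpha!\,e^{-L}$. Apply Markov's inequality to $P$.
\end{proof}

\section{Proof of Theorem \ref{thm:kale}}\label{app:kale}

Change the unit of length so that $\sigma_\epsilon=1$. This replaces $\theta$ by $\theta\sigma_\epsilon^2$. For a weight vector $w$, the conditional bias $\mathcal B(w)=f(x)-\sum_jw_j(f*p)(x_j)$ is a centered Gaussian variable. The responses are independent given $f$, so
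\[
\EE(f(x)-w^TY)^2=\EE\mathcal B(w)^2+\nu|w|^2,\qquad \nu=\EE\operatorname{Var}(y_1\mid f)>0.
\]
Put $\lambda=2\theta/(1+4\theta)$, $F(\xi)=e^{|\xi|^2/2}$ and $e_s(\xi)=e^{i\xi^T(s-x)}$. Let $\|\cdot\|$ be the $L_2$ norm for $\xi\sim N(0,\lambda I_d)$. Since $S(\xi)$ is proportional to $e^{-|\xi|^2/(4\theta)}$,
\[
\EE\mathcal B(w)^2=\sigma^2\int\Big|1-e^{-|\xi|^2/2}\sum_jw_je_{x_j}(\xi)\Big|^2S(\xi)d\xi
=C_1\Big\|F-\sum_jw_je_{x_j}\Big\|^2
\]
for a fixed $C_1>0$.

Let $r=\lambda/(1-\lambda)=e^{-c_0}$. The generating function of the Hermite coefficients of $F$ is
\[
\EE\big[F(\sqrt\lambda Z)e^{t^TZ-|t|^2/2}\big]=(1-\lambda)^{-d/2}e^{r|t|^2/2}.
\]
So the components of odd degree vanish, and the component of degree $2j$ has squared norm $(1-\lambda)^{-d}\binom{j+d/2-1}{j}r^{2j}$. Let $P_K$ be the projection of $F$ onto the polynomials of degree at most $K$, and let $e_{s,K}(\xi)=\sum_{j\le K}(i\xi^T(s-x))^j/j!$. Then
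\begin{equation}\label{eq:herm}
\|F-P_K\|^2=r^{K(1+o(1))},\qquad \sup_{s\in\Omega}\|e_s-e_{s,K}\|\le C^K/\sqrt{K!}.
\end{equation}
Fix $\kappa\in(0,1)$.

\textit{Lower bound.} The weights of KALE satisfy $\nu|w|^2\le\sigma^2$, so $\sum_j|w_j|\le C\sqrt n$. Take $K=\lceil(1+\kappa)\log n/\log\log n\rceil$, so that $K!=n^{1+\kappa+o(1)}$ and $C^K=n^{o(1)}$. Since $\sum_jw_je_{x_j,K}$ is a polynomial of degree at most $K$, \eqref{eq:herm} gives
\[
\Big\|F-\sum_jw_je_{x_j}\Big\|\ge\|F-P_K\|-n^{-\kappa/2+o(1)}.
\]
Hence $\EE\mathcal B(w)^2\ge r^{K(1+o(1))}$.

\textit{Upper bound.} Take $K=\lfloor(1-\kappa)\log n/\log\log n\rfloor$. On polynomials $q(s)$ of degree at most $2K$, define $\mathcal Dq=(P_K(-i\partial)q)(x)$. This functional is real because $P_K$ is even, and it maps $s\mapsto e_{s,2K}(\xi)$ to $P_K(\xi)$.

On polynomials of degree at most $K$ with the norm $\|\cdot\|$, the Hermite basis shows that a partial derivative has norm at most $C\sqrt K$, and that evaluation at $0$ has norm at most $C^K$. Hence $|\partial^\alpha P_K(0)|\le C^K\sqrt{K!}$. We also have $|\partial^\alpha q(x)|\le\alpha!\,C^K\|q\|_Q$. By Markov's inequality, $\|q\|_Q\le2\max_I|\bar q_I|$, where $\bar q_I$ is the mean of $q$ over the design points in the cell $I$ of Section \ref{sec:est}. The Hahn--Banach theorem now gives real numbers $\pi_I$ with
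\[
\mathcal Dq=\sum_I\pi_I\bar q_I,\qquad\sum_I|\pi_I|\le C^K\sqrt{K!}.
\]
Put $w_j=\pi_I/n_I$ if $x_j\in I$, and $w_j=0$ if $x_j\notin Q$. Then $|w|^2\le C^KK!\,m^d/n=n^{-\kappa+o(1)}$ and $\sum_jw_je_{x_j,2K}=P_K$. By \eqref{eq:herm},
\[
\Big\|P_K-\sum_jw_je_{x_j}\Big\|\le C^K\sqrt{K!/(2K)!}\le n^{-(1-\kappa)/2+o(1)}.
\]
So this predictor, and therefore KALE, has MSPE at most $r^{K(1+o(1))}$. Letting $\kappa\to0$ proves \eqref{eq:kale}.

For the conditional MSPE, the upper bound in probability follows from the bound on its mean. The lower bound follows from $\MSPE_f(\hat f(x))\ge\mathcal B(w)^2$, since $\mathcal B(w)$ is Gaussian and its variance was bounded below above. Passing to an almost surely convergent subsequence gives the last statement. \qed

\section{Lemmas about the Sample Paths}\label{app:paths}

Assumption \ref{as:psi} holds in this section. Let $\cN$ be the reproducing kernel Hilbert space of $f$. The squared norm of $h\in\cN$ is proportional to $\int|\mathcal F(h)|^2/S$, where $\mathcal F$ is the Fourier transform. By the upper bound on $S$, $\cN$ embeds continuously in every Sobolev space $H^j(\RR^d)$. Fix a real Schwartz function $\phi$ with $\phi(0)=1$ whose Fourier transform is supported in the ball where $S\ge c$. Then $\cN$ contains $P(s)\phi(\kappa s)$ for every real polynomial $P$ and every $\kappa\in(0,1]$.

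We use two standard facts \citep{bogachev1998}. The space $\cN$ lies in the support of the law of $f$. If a measurable functional satisfies $|\psi(f+h)-\psi(f)|\le L\|h\|_\cN$ for all $h\in\cN$, then $\PP(|\psi-\EE\psi|>t)\le2e^{-ct^2/L^2}$.

\begin{lemma}\label{lem:growth}
There is an $A_0$ such that $\PP(f\notin\cA(M,A_0))\le Ce^{-cM^2}$ for all $M\ge1$.
\end{lemma}

\begin{proof}
The Taylor coefficients of $f$ have $L_2$ norms at most $C^{|\alpha|+1}/\sqrt{\alpha!}$. So $f$ extends almost surely to an entire function, and
$\EE|f(s+it)|^2=\sigma^2\int e^{-2\xi^Tt}S(\xi)d\xi\le Ce^{C|t|^2}$.
For $s,t\in\mathbb Z^d$, let $U_{s,t}$ be the supremum of $|f|$ over the unit cube of $\CC^d$ centered at $s+it$. The mean value inequality gives $\EE U_{s,t}^2\le Ce^{A_1|t|^2}$ for some $A_1>0$. By Gaussian concentration,
\[
\PP\big(U_{s,t}>M\log(3+|s|)e^{A_1|t|^2}\big)\le C\exp\big(-cM^2\log^2(3+|s|)e^{A_1|t|^2}\big).
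\]
Sum over $s$ and $t$, and take $A_0=2A_1$.
\end{proof}

Call $z\in\RR^d$ a \emph{peak} if $\nabla f(z)=0$ and $\nabla^2f\preceq-I_d$ on $B(z,2)$. Distinct peaks are more than $2$ apart. The next lemma finds, near every point of a large ball, a peak whose height is separated from the other nearby critical values. Its proof uses a grid argument of the kind behind Bulinskaya's lemma \citep{azais2009}.

\begin{lemma}\label{lem:peak}
There is an integer $\beta\ge20$, depending only on $d$, such that with $k=3\beta$ almost every $f$ has the following properties for all sufficiently large integers $\ell$.

(i) The norms of $f$, $\nabla f$ and $\nabla^2f$ are at most $\ell$ at all points $s+it$ with $|s|\le\ell^{2k}$ and $|t|\le10$.

(ii) For every $x\in B(0,\ell^{k+1})$ there is a peak $z\in B(x,\ell)$ such that
\begin{equation}\label{eq:isol}
|f(s)-f(z)|+|\nabla f(s)|\ge\ell^{-\beta}\quad\text{whenever }1\le|s-z|\le\ell^{14}.
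\end{equation}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{lem:growth} and Cauchy's estimates, for any $\beta$. For (ii), it suffices to find such a peak in $B(x,\ell/2)$ for every $x\in\mathbb Z^d\cap B(0,2\ell^{k+1})$. There are at most $C\ell^{(k+1)d}$ such centers $x$.

\textit{Step 1: there are many peaks.} The ball $B(x,\ell/2)$ contains $J\ge c\ell^d$ disjoint balls $B(z_i,3)$. Put
\[
\psi_i=\Big(1-\sup_{s\in B(z_i,3)}\max\big\{|\nabla f(s)+2(s-z_i)|,\ \|\nabla^2f(s)+2I_d\|\big\}\Big)_+ .
\]
If $\psi_i>0$, then $\nabla^2f\preceq-I_d$ on $B(z_i,3)$ and $\nabla f$ points inward on the boundary of $B(z_i,1)$. So $B(z_i,1)$ contains a peak. The functions $-|s|^2\phi(\kappa s)\in\cN$ converge to $-|s|^2$ in $C^2(B(0,3))$ as $\kappa\to0$. Hence $\EE\psi_i$ is a positive constant. By Sobolev embedding on each ball, $\sum_i\|h\|_{C^2(B(z_i,3))}\le C\sqrt J\|h\|_\cN$. Gaussian concentration for $\sum_i\psi_i$ shows that $B(x,\ell/2)$ contains at least $c\ell^d$ peaks, except with probability $2e^{-c\ell^d}$.

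\textit{Step 2: non-degeneracy.} Let $s_1,\ldots,s_q$ be at mutual distances at least $r$, where $r\le1$. The function
\[
\phi(s-s_i)\prod_{j\ne i}\frac{|s-s_j|^2}{|s_i-s_j|^2}
\]
has zero value and gradient at each $s_j$, $j\neq i$. At $s_i$ it has value $1$ and gradient at most $C_q/r$. Multiply these functions by affine functions and add. This shows that any unit vector of values and gradients at $s_1,\ldots,s_q$ is attained by some $h$ with $\|h\|_\cN\le C_qr^{-2q}$. By duality, every unit linear combination of the variables $f(s_i)$, $\partial_lf(s_i)$ has standard deviation at least $c_qr^{2q}$. So any fixed linearly independent family of such combinations has a joint density bounded by $Cr^{-2q^2(d+1)}$.

\textit{Step 3: two rare events.} Put $r_1=\ell^{-2d-2}$, $r_2=\ell^{-2d-4}$, $r_3=\ell^{-\beta}$ with $\beta>2d+4$, and $q=3d+1$.

The first event is that (i) holds and $B(x,2\ell^{14})$ contains $q$ pairs of points with the following properties: all $2q$ points are at mutual distances at least $r_2$; $|\nabla f|\le r_3$ at each of them; and the two values of $f$ in each pair differ by at most $r_3$. Move each point to a nearest point of $r_3\mathbb Z^d$. The new points are $r_2/2$ apart, and their gradients and differences form $(2d+1)q$ linearly independent combinations of size at most $C\ell r_3$. By Step 2, the probability is at most
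\[
C(\ell^{14}/r_3)^{2dq}(\ell r_3)^{(2d+1)q}\,r_2^{-8q^2(d+1)}=C\ell^{C_d-\beta q},
\]
where $C_d$ depends only on $d$. Since $k=3\beta$, the sum over the centers is at most $C\ell^{C_d+d-\beta}$. Fix $\beta\ge\max\{20,\,2d+5,\,C_d+d+2\}$.

The second event is that (i) holds and $B(x,\ell)$ contains $q'$ peaks whose heights differ by at most $r_1$. The same argument on the grid $r_1\mathbb Z^d$, now with points at least $1$ apart, bounds its probability by
\[
C(\ell/r_1)^{dq'}(\ell r_1)^{(d+1)q'-1}\le C\ell^{2d+2-q'}.
\]
Fix $q'=(k+1)d+2d+4$. By the Borel--Cantelli lemma, almost surely for all large $\ell$ and all centers $x$, neither event occurs and $B(x,\ell/2)$ contains at least $2qq'$ peaks.

\textit{Step 4: conclusion.} Suppose that each of these peaks $z$ has a partner $s$ violating \eqref{eq:isol}. Choose a maximal family of the pairs $(z,s)$ whose points are all at mutual distances at least $r_2$. It has fewer than $q$ pairs, because the first event does not occur. By maximality, each peak or its partner lies within $r_2$ of a chosen point. So the height of each peak lies within $r_3+\ell r_2\le r_1/2$ of one of fewer than $2q$ numbers. By the pigeonhole principle the second event occurs, which is a contradiction.
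\end{proof}

We fix $\beta$ and $k$ as in Lemma \ref{lem:peak} and set $\eta=1/(4k)$. We call a path \emph{regular} if it lies in $\cA(M,A_0)$ for some $M$ and satisfies (i) and (ii) for all large $\ell$. Almost every path is regular.

\section{A Lemma about the Linearized Model}\label{app:lin}

Write $T_j=\ell^{k+j}$. We repeatedly use that $CT_j\log\ell\le T_{j+1}$ for large $\ell$.

\begin{lemma}\label{lem:core}
Let $f$ be regular, and let $\ell$ be sufficiently large, depending only on $f$. Let $v_1,v_2$ be entire functions, real on $\RR^d$, such that $\max_j\|v_j\|_{\RR^d}=1$ and
\begin{equation}\label{eq:v}
|v_j(s+it)|\le e^{T_2}\ \text{ for }|t|\le8\ell,\qquad
|v_j(s)|\le e^{-|s|^2/4}\ \text{ for }|s|\ge T_1.
\end{equation}
For a function $H(s,y)$ put
\[
\cL(H)=\int_{\RR^d}\big\{H(s,f(s))v_1(s)+\partial_yH(s,f(s))v_2(s)\big\}ds .
\]
Then some monomial $H=s^\alpha y^l$ of degree at most $K=\ell^{2k-3}$ satisfies $|\cL(H)|\ge e^{-3K}$.
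\end{lemma}

\begin{proof}
Choose $v\in\{v_1,v_2\}$ and $x\in B(0,T_1)$ with $|v(x)|=1$. Let $z$ be the peak given by Lemma \ref{lem:peak}(ii). Put $\bar f=f-f(z)$, so that
\begin{equation}\label{eq:cap}
\bar f(s)\le-|s-z|^2/2\quad\text{on }B(z,2).
\end{equation}
Let $\tau=\ell^{-2\beta-4}$ and $\mu=T_8/\tau^2$, and note that $\mu\le\ell^{3k-2}$. Define the entire functions
\[
\chi(s)=e^{-T_8\ell^{-26}(s-z)^T(s-z)},\quad G_0(y)=e^{-\mu y^2},\quad
w_1=v_1-2\mu\bar fv_2,\quad w_2=v_2 .
\]
For real arguments,
\begin{equation}\label{eq:tails}
\chi(s)\le e^{-T_8}\ \text{ if }|s-z|\ge\ell^{13},\qquad
|G_0(y)|+|G_0'(y)|\le3\mu e^{-T_8}\ \text{ if }|y|\ge\tau .
\end{equation}

\textit{Step 1: a lower bound near the peak.} We claim that
\begin{equation}\label{eq:I0}
I_0:=\int_{B(z,1)}\chi\,G_0(\bar f)\,(w_1^2+w_2^2)\,ds\ge e^{-T_4}.
\end{equation}
Let $\mathbf e$ be a real unit vector with $x=z+|x-z|\mathbf e$, and put $\psi(\zeta)=v(z+\zeta\mathbf e)$. By \eqref{eq:v}, its Taylor polynomial $P$ of degree $T_3$ satisfies
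\[
|\psi(\zeta)-P(\zeta)|\le e^{T_2}\big(|\zeta|/(8\ell)\big)^{T_3},\qquad|\zeta|\le\ell .
\]
In particular $\|P\|_{[-\ell,\ell]}\ge1/2$. With $r=\ell^{-2k}$, Chebyshev's inequality gives
\[
\|\psi\|_{[-r,r]}\ge\big(r/(2\ell)\big)^{T_3}\big(\tfrac12-e^{T_2}4^{-T_3}\big)\ge e^{-CT_3\log\ell}.
\]
Since $|\nabla v|\le e^{T_2}$ on $\RR^d$, it follows that $\int_{B(z,2r)}v^2\ge e^{-CT_3\log\ell}$. On $B(z,2r)$ we have $|\bar f|\le2\ell r^2$. Hence on this ball $2\mu|\bar f|\le1$, $\chi G_0(\bar f)\ge1/2$ and $v^2\le2(w_1^2+w_2^2)$. This proves \eqref{eq:I0}.

\textit{Step 2: the test function.} Let $P_0,P_1,P_2$ be the Taylor polynomials of degree $T_5$ at $z$ of $f,w_1,w_2$, respectively. These three functions are bounded by $e^{T_3}$ on the complex ball of radius $8$ about $z$. So the polynomials approximate them within $e^{-T_5}$ on $B(z,1)$, and are bounded by $e^{CT_5\log\ell}$ on the complex ball of radius $\ell^{2k}$ about the origin.

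Let $N=T_7$. For $0\le j<N$ put $t_j=\tau(1+j/N)$ and $\pi_j=\prod_{i\ne j}t_i/(t_i-t_j)$. Lagrange's formula gives
\begin{equation}\label{eq:lagr}
P(0)=\sum_j\pi_jP(t_j)\ \text{ if }\deg P<N,\qquad
\sum_j|\pi_j|\le\sum_j\frac{(2N)^{N-1}}{j!\,(N-1-j)!}\le(4e)^N .
\end{equation}
Define $G(y)=G_0(y)-\sum_j\pi_jG_0(y-t_j)$ and
\[
H_*(s,y)=\chi(s)\,G(y-f(z))\,\big\{P_1(s)+(y-P_0(s))P_2(s)\big\}.
\]
With $U=P_1+(f-P_0)P_2$, the integrand of $\cL(H_*)$ is
\begin{equation}\label{eq:integrand}
G(\bar f)F_0+G'(\bar f)F_1,\qquad F_0=\chi\,(Uv_1+P_2v_2),\quad F_1=\chi\,Uv_2 .
\end{equation}

On $B(z,1)$ we have $\bar f\le0$, so $|\bar f-t_j|\ge\tau$ for all $j$. By \eqref{eq:tails} and \eqref{eq:lagr}, replacing $G$ by $G_0$ changes the integral over this ball by at most $e^{-T_7}$. Since $G_0'(y)=-2\mu yG_0(y)$, the integrand then becomes $\chi G_0(\bar f)(Uw_1+P_2w_2)$. On this ball $|w_j|\le\ell^{3k}$, $|U-w_1|\le3e^{-T_5}$ and $|P_2-w_2|\le e^{-T_5}$. So the integral of \eqref{eq:integrand} over $B(z,1)$ is at least
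\begin{equation}\label{eq:inner}
I_0-C\ell^{3k}e^{-T_5}-e^{-T_7}\ge\tfrac34e^{-T_4}.
\end{equation}

\textit{Step 3: cancellation away from the peak.} Let $\mathcal O=[-2T_1,2T_1]^d\setminus B(z,1)$. Let $(\Gamma,F)$ be either $(G_0,F_0)$ or $(G_0',F_1)$, and put
\[
J(t)=\int_{\mathcal O}\Gamma(\bar f(s)-t)F(s)ds .
\]
The integral of \eqref{eq:integrand} over $\mathcal O$ is the sum of $J(0)-\sum_j\pi_jJ(t_j)$ over the two choices. We show that on $[0,2\tau]$, $J$ is close to a function that is holomorphic on a much larger disc.

Consider a real point $s$ with $1<|s-z|\le2\ell^{13}$ and $|\bar f(s)|\le3\tau$. By \eqref{eq:cap} and \eqref{eq:isol}, $|s-z|>2$ and $|\nabla f(s)|\ge\ell^{-\beta}/2$. On the complex ball of radius $r_0=\ell^{-\beta-2}$ about $s$, the gradient differs from $\nabla f(s)$ by at most $\ell r_0\le|\nabla f(s)|/10$. So the vector field $\nabla f/(\nabla f^T\nabla f)$ is holomorphic there, with norm at most $3\ell^\beta$. Since $3\ell^\beta\cdot\ell\tau<r_0/2$, its flow $\varphi_t$ is holomorphic for complex $|t|\le\ell\tau$ and maps the concentric ball of radius $r_0/2$ into the ball of radius $r_0$. Cauchy's estimates give $|\det\nabla\varphi_t(s)|\le C$. By construction,
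\[
\bar f(\varphi_t(s))=\bar f(s)+t .
\]

Let $E=\{s\in\RR^d:1<|s-z|\le2\ell^{13},\ |\bar f(s)|\le\tau\}$, and define
\[
\tilde J(t)=\int_E\Gamma(\bar f(s))\,F(\varphi_t(s))\det\nabla\varphi_t(s)\,ds .
\]
This function is holomorphic for $|t|\le\ell\tau$. It is bounded there by $e^{T_6}$, because $|\chi(\varphi_t(s))|\le e^{T_0}$, $|v_j(\varphi_t(s))|\le e^{T_2}$, and the remaining factors are at most $e^{CT_5\log\ell}$. So on $[0,2\tau]$ it differs from its Taylor polynomial of degree $N-1$ by at most $2e^{T_6}(2/\ell)^N$.

For real $t\in[0,2\tau]$, the flow maps $E$ injectively into $\mathcal O$ with positive Jacobian. Hence $\tilde J(t)$ is the part of the integral $J(t)$ that comes from $\varphi_t(E)$. If $s\in\mathcal O$, $|s-z|\le\ell^{13}$ and $|\bar f(s)-t|\le\tau$, then the backward flow from $s$ is defined and $\varphi_{-t}(s)\in E$. So at each point of $\mathcal O\setminus\varphi_t(E)$ one of the two bounds in \eqref{eq:tails} applies, and $|J(t)-\tilde J(t)|\le e^{-T_8/2}$. Now \eqref{eq:lagr} gives
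\begin{equation}\label{eq:outer}
\Big|J(0)-\sum_j\pi_jJ(t_j)\Big|\le2(4e)^N\big\{2e^{T_6}(2/\ell)^N+e^{-T_8/2}\big\}\le e^{-T_7}.
\end{equation}

\textit{Step 4: passage to a polynomial.} The graph of $f$ over $[-2T_1,2T_1]^d$ lies in the box $[-2T_1,2T_1]^d\times[-\ell,\ell]$. Rescale this box to $[-1,1]^{d+1}$, and let $h=\ell^{12-k}$. Suppose each rescaled coordinate is a complex number within distance $h$ of $[-1,1]$. Then $|\operatorname{Im}s_i|\le2\ell^{13}$ and $|\operatorname{Im}y|\le\ell^{13-k}\le\tau$. So $|\chi|\le e^{4dT_8}$, $|G|\le2(4e)^Ne^{T_8}$, and $|H_*|\le e^{CT_8}$.

This region contains the product of the Bernstein ellipses with parameter $e^{h/2}$. Therefore the tensor Chebyshev coefficient of $H_*$ with multi-index $\alpha$ is at most $2^{d+1}e^{CT_8-h|\alpha|/2}$; apply Theorem 8.1 of \citet{trefethen2013} in each variable. Let $H$ be the sum of the terms with $|\alpha|\le K$. Since $hK=T_9$, both $H-H_*$ and $\partial_y(H-H_*)$ are at most $e^{-T_8}$ in absolute value on the box. Undoing the rescaling only decreases monomial coefficients. So the absolute values of the monomial coefficients of $H$ sum to at most $e^{CT_8}(K+1)^{d+1}3^K\le e^{2K}$.

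Outside $[-2T_1,2T_1]^d$ we have $|f(s)|\le|s|$. Since $K=T_1^2/\ell^5$, the integrand of $\cL(H)$ is bounded there by $2Ke^{2K}|s|^Ke^{-|s|^2/4}\le e^{-|s|^2/8}$. Together with \eqref{eq:inner} and \eqref{eq:outer}, this gives $\cL(H)\ge\frac12e^{-T_4}\ge e^{-K}$. Hence one of the monomials of $H$ has the required property.
\end{proof}

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Let $f$ be regular. A change of the unit of length preserves Assumption \ref{as:psi}, and it changes $\rho$ and the constants in $\cA(M,A)$ by bounded factors. So it suffices to take $\sigma_\epsilon=1$, to assume $u:=g-f\in\cA(D^3,A)$ with $A\ge1$, and to prove that for large $D$
\begin{equation}\label{eq:goal}
\|\Phi_\vartheta-\Phi_{\vartheta_0}\|_{Q^+}\ge c\rho\exp(-D^{1-4\eta}),\qquad\rho=\rho(\vartheta)=e^{-D}.
\end{equation}

\textit{Step 1: the quadratic term.} We claim that
\begin{equation}\label{eq:quad}
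\sup_{x\in Q}\int u(s)^2p(s-x)ds\le\rho^{1+c}.
\end{equation}
Let $R=\sqrt{2D}$ and $\kappa\in(0,1/4)$. From $|u|p\le\rho$ we get $|u|\le Ce^{-\kappa D}$ on $B(0,(1-\kappa)R)$. For a real unit vector $\mathbf e$, the function $\zeta\mapsto u(\zeta\mathbf e)$ is bounded by $D^4e^{18A\kappa^2D}$ on the disc $|\zeta-R|\le3\kappa R$. Remove the segment $[(1-2\kappa)R,(1-\kappa)R]$ from this disc. By scale invariance, the harmonic measure of the segment, seen from any point of $((1-\kappa)R,(1+\kappa)R]$, is at least an absolute constant $h_0>0$. At such points the two-constants theorem \citep{ransford1995} gives
\[
|u(\zeta\mathbf e)|\le(Ce^{-\kappa D})^{h_0}D^4e^{18A\kappa^2D}.
\]
Take $\kappa=h_0/(36A)$. Then $|u|\le\rho^{c_1}$ on $B(0,(1+\kappa)R)$ for some $c_1>0$. For $x\in Q$ we have $p(s-x)\le e^{C|s|}p(s)$. So the part of the integral in \eqref{eq:quad} over this ball is at most $\rho^{1+c_1}e^{C\sqrt D}$. By the growth bound on $u$, the rest is at most $\rho^{(1+\kappa)^2}e^{C\sqrt D}$. This proves \eqref{eq:quad}.

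\textit{Step 2: linearization.} Write $a=1+a'\rho$ and $b=\sigma_\delta^2+b'\rho$, where $|a'|,|b'|\le1$. The density $p_a$ of $N(0,aI_d)$ satisfies
\[
\int\big|p_a-p-\tfrac12a'\rho\,\Delta p\big|\le C\rho^2,\qquad\int(p_a-p)^2/p\le C\rho^2 .
\]
Let $(x,\omega)\in Q^+$. With the densities evaluated at $s-x$, integrate the identity
\[
e^{i\omega g}p_a-e^{i\omega f}p=(e^{i\omega g}-e^{i\omega f})p+e^{i\omega f}(p_a-p)+(e^{i\omega g}-e^{i\omega f})(p_a-p).
\]
By \eqref{eq:quad}, the first term gives $\int i\omega ue^{i\omega f}p+O(\rho^{1+c})$. After integration by parts, the second gives $\frac12a'\rho\int(i\omega\Delta f-\omega^2|\nabla f|^2)e^{i\omega f}p+O(\rho^2)$. By the Cauchy--Schwarz inequality, the third gives $O(\rho^{3/2})$ and the total is $O(\rho^{1/2})$. The remaining factor $e^{-b'\rho\omega^2/2}$ therefore adds $-\frac12b'\rho\omega^2\int e^{i\omega f}p+O(\rho^{3/2})$. Define
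\[
\tilde v_1=\big(u/\rho+\tfrac12a'\Delta f\big)p,\qquad \tilde v_2=\tfrac12\big(a'\nabla f^T\nabla f+b'\big)p .
\]
Since $p(s-x)=p(s)e^{x^Ts-|x|^2/2}$, we obtain, uniformly on $Q^+$,
\begin{equation}\label{eq:linear}
e^{(\sigma_\delta^2\omega^2+|x|^2)/2}(\Phi_\vartheta-\Phi_{\vartheta_0})(x,\omega)
=\rho\int e^{x^Ts+i\omega f(s)}(i\omega\tilde v_1-\omega^2\tilde v_2)ds+O(\rho^{1+c}).
\end{equation}

\textit{Step 3: the hypotheses of Lemma \ref{lem:core}.} The function $|\nabla f|^2$ is not constant, because $f$ has a peak. Hence $|a'|+|b'|\le C\|\tilde v_2\|_{\RR^d}$. Also $\|up/\rho\|_{\RR^d}\le\|\tilde v_1\|_{\RR^d}+C|a'|$. One of $|a'|$, $|b'|$ and $\|up/\rho\|_{\RR^d}$ equals $1$, so $m_0:=\max_j\|\tilde v_j\|_{\RR^d}\ge c$. Put $v_j=\tilde v_j/m_0$ and $\ell=\lceil D^{1/(2k)}\rceil$, so that $D\le\ell^{2k}\le2D$.

The entire function $up$ is bounded by $\rho$ on $\RR^d$, and by $e^{CD}$ at all points $s+it$ with $|t|\le\sqrt D$. The three-lines theorem gives $|(up)(s+it)|\le\rho e^{C\sqrt D|t|}$ at these points. For $|t|\le8\ell$ this is at most $\rho e^{CT_1}$, and the other terms of $\tilde v_1,\tilde v_2$ are at most $e^{C\ell^2}$. This gives the first bound in \eqref{eq:v}. The second follows from
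\[
|v_j(s)|\le CD^3\log^2(3+|s|)\,e^{D-|s|^2/2},\qquad D\le T_1^2/\ell^2 .
\]

\textit{Step 4: conclusion.} The entire function
\[
\Lambda(x,\omega)=\int e^{x^Ts+i\omega f(s)}(i\omega v_1-\omega^2v_2)ds
\]
is bounded by $e^{CT_1}\le e^D$ on the complex ball of radius $R_0$, and
\[
\partial_x^\alpha\partial_\omega^{l+1}\Lambda(0,0)=i^{l+1}(l+1)\cL(s^\alpha y^l).
\]
Lemma \ref{lem:core}, and Lemma \ref{lem:markov} with $L=D$, give
$e^{-3K}\le(CD)^{2K+2}(\|\Lambda\|_{Q^+}+e^{-D})$, where $K\le2D/\ell^3$. Hence
\[
\|\Lambda\|_{Q^+}\ge e^{-D/\ell^2}\ge\exp(-D^{1-4\eta}).
\]
The remainder in \eqref{eq:linear} is $O(\rho e^{-cD})$, so \eqref{eq:goal} follows. \qed

\section{Proof of Theorem \ref{thm:best}}\label{app:best}

We combine a concentration bound for the data with the stability inequality, as is usual for nonlinear inverse problems \citep{nickl2023}. Put $r_n=5\gamma_n\exp\{(\log n)^{1-2\eta}\}$, so that
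\begin{equation}\label{eq:rn}
n^{-1}\le r_n^2=o\big(n^{-1}\exp\{(\log n)^{1-\eta}\}\big).
\end{equation}

\begin{lemma}\label{lem:fit}
(i) Given any $f$, the probability that $\vartheta_0$ does not fit the data is at most $Ce^{-c(\log n)^2}$, with constants that do not depend on $f$.

(ii) Fix a regular $f$ and $A>0$, and let $n$ be large. Suppose that $\vartheta_0$ and $\vartheta\in\cA(\log n,A)\times[0,A]^2$ both fit the data. Then $\|\Phi_\vartheta-\Phi_{\vartheta_0}\|_{Q^+}\le5\gamma_n$. If $\vartheta$ also satisfies the hypotheses of Theorem \ref{thm:stab}, then $\rho(\vartheta)\le r_n$.
\end{lemma}

\begin{proof}
Part (i) follows from Hoeffding's inequality and a union bound, because $n_I\gamma_n^2\ge c(\log n)^2$.

For (ii), let $F=\Phi_\vartheta-\Phi_{\vartheta_0}$ and $L=(\log n)^2$. The function $F$ is entire, and on the complex ball of radius $R_0$ we have $|F|\le C\,\EE(C+C|Z|)^{C\log n}\le e^L$. Compare $F$ at any point of $Q^+$ with the nearest average in \eqref{eq:fit}, and bound $\nabla F$ by Lemma \ref{lem:markov}. This gives
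\[
\|F\|_{Q^+}\le2\gamma_n+CL^2m^{-1}(\|F\|_{Q^+}+e^{-L}).
\]
Since $L^2/m\to0$, we get $\|F\|_{Q^+}\le5\gamma_n$. The last claim is trivial if $\rho(\vartheta)\le1/n$. Otherwise $D\le\log n$, and it follows from Theorem \ref{thm:stab}.
\end{proof}

To prove the theorem, take $\sigma_\epsilon=1$. Draw $g$ from the conditional law of $f$ given $Y$, independently of $f$ given $Y$. Put $\vartheta=(g,1,\sigma_\delta^2)$. By Jensen's inequality it suffices to bound $\EE[\|g-f\|_{\Omega'}^2\mid f]$.

Let $\mathcal E_n$ be the event that $f,g\in\cA(\log n,A_0)$ and that both $\vartheta_0$ and $\vartheta$ fit the data. The pairs $(g,Y)$ and $(f,Y)$ have the same law. So Lemmas \ref{lem:growth} and \ref{lem:fit}(i) give $\PP(\mathcal E_n^c)\le Ce^{-c(\log n)^2}$.

Fix a regular $f$, let $n$ be large, and suppose that $\mathcal E_n$ occurs and $g\neq f$. To apply Theorem \ref{thm:stab} we need a crude bound on $\rho(\vartheta)$. Put
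\[
V(\zeta)=\int(g-f)(s)p(s)e^{\zeta^Ts}ds,\qquad\zeta\in\CC^d .
\]
Then $|V(\zeta)|\le C(\log n)e^{|\zeta|^2}$ and $\partial_\omega(\Phi_\vartheta-\Phi_{\vartheta_0})(x,0)=ie^{-|x|^2/2}V(x)$. Lemma \ref{lem:fit}(ii), and Lemma \ref{lem:markov} with $L=(\log n)^2$, give $\|V\|_Q\le n^{-1/3}$. A second use of Lemma \ref{lem:markov} gives $|\partial^\alpha V(0)|\le n^{-1/4}$ for $|\alpha|\le K:=\lceil(\log n)^{3/4}\rceil$. Bounding the other Taylor terms on the ball of radius $\sqrt K$, we obtain
\[
|V(\zeta)|\le n^{-1/4}e^{\sqrt{dK}}+C(\log n)e^K8^{-K}\le e^{-K},\qquad|\zeta|\le\sqrt K/8 .
\]
For real $\xi$, shifting the contour by $i\xi/(2A_0+1)$ gives $|V(i\xi)|\le C(\log n)e^{-|\xi|^2/(4A_0+2)}$. Fourier inversion now yields $\rho(\vartheta)\le e^{-cK}$. Thus $D\ge cK\ge D_0$ and $D^2\ge\log n$. The hypotheses of Theorem \ref{thm:stab} hold, and Lemma \ref{lem:fit}(ii) gives $\rho(\vartheta)\le r_n$.

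Since $p$ is bounded below on $\Omega'$, we have shown that for regular $f$ and large $n$,
\[
\EE[\|g-f\|_{\Omega'}^2\mid f]\le Cr_n^2+W_n,\qquad W_n=\EE[\|g-f\|_{\Omega'}^21_{\mathcal E_n^c}\mid f].
\]
By the Cauchy--Schwarz inequality, $\EE W_n\le C\,\PP(\mathcal E_n^c)^{1/2}$. Hence $\sum_nn\,\EE W_n<\infty$, and $nW_n\to0$ almost surely. Apply this to the balls about the origin with integer radius, and use \eqref{eq:rn}. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $t=(\sigma_\epsilon/\sqrt n,0,\ldots,0)^T$ and $f_t=f(\cdot+t)$. Replacing $f$ by $f_t$ in \eqref{eq:model} is the same as shifting every $\epsilon_j$ by $t$. So the two conditional laws of $Y$ have Kullback--Leibler divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. Integrate the inequality $(y-y')^2+(y-y'')^2\ge(y'-y'')^2/2$ against the minimum of the two laws. This gives
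\[
n\MSPE_f(\tilde f(x))+n\MSPE_{f_t}(\tilde f(x))\ge\frac n4\big(f(x+t)-f(x)\big)^2 .
\]
The right side converges almost surely to $\sigma_\epsilon^2(\partial_1f(x))^2/4>0$. By stationarity, the two terms on the left have the same distribution. So they cannot tend to zero in probability. \qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Fix a regular $f$ and an integer $M$ with $\vartheta_0\in\Theta_M$. We first show that if $\vartheta\in\Theta_M$ and $\Phi_\vartheta=\Phi_{\vartheta_0}$ on $Q^+$, then $\vartheta=\vartheta_0$.

Both functions are entire, so they agree everywhere. The growth bound on $g$ gives
\[
\log\Phi_\vartheta(0,-it)=bt^2/2+O(t\log t),\qquad t\to\infty,
\]
and likewise for $\vartheta_0$. Hence $b=\sigma_\delta^2$, and $g(x+\sqrt aZ)$ has the same law as $f(x+\sigma_\epsilon Z)$ for every $x$. Suppose $a>\sigma_\epsilon^2$. Gaussian convolution is injective on continuous functions of polynomial growth. Applying this to the first two moments shows that $g(x+\sqrt{a-\sigma_\epsilon^2}\,Z)$ has mean $f(x)$ and second moment $f(x)^2$. Its variance is zero, so $g$ and $f$ are constant. This is impossible because $f$ has a peak. Exchanging the roles of $f$ and $g$ excludes $a<\sigma_\epsilon^2$. Thus $a=\sigma_\epsilon^2$, and injectivity gives $g=f$.

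\textit{Proof of Statement (i).} Let $n$ be large, and suppose that $\vartheta_0$ fits the data. Then $\hat\vartheta$ belongs to $\Theta_M$ and fits the data, so $\|\Phi_{\hat\vartheta}-\Phi_{\vartheta_0}\|_{Q^+}\le5\gamma_n$ by Lemma \ref{lem:fit}(ii). The maps $\vartheta\mapsto\rho(\vartheta)$ and $\vartheta\mapsto\|\Phi_\vartheta-\Phi_{\vartheta_0}\|_{Q^+}$ are continuous on the compact set $\Theta_M$, and the second vanishes only at $\vartheta_0$. So $\rho(\hat\vartheta)$ is bounded by a sequence that tends to zero and does not depend on the data. For large $n$, either $\rho(\hat\vartheta)=0$ or the hypotheses of Theorem \ref{thm:stab} hold with $A=M$. In both cases $\rho(\hat\vartheta)\le r_n$.

If $\vartheta_0$ does not fit the data, we still have $\rho(\hat\vartheta)\le C\log n$. By Lemma \ref{lem:fit}(i), $\EE[\rho(\hat\vartheta)^2\mid f]\le2r_n^2$ for large $n$. Statement (i) follows from \eqref{eq:rn}.

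\textit{Proof of Statement (ii).} On the ball of radius $2(\log n)^{1/3}$ we have $1/p\le n^{o(1)}$. The bound on $\rho(\hat\vartheta)$ therefore shows that $\hat g-f\to0$ uniformly on this ball, in probability. It remains to consider the average of $f(s)f(s+t)$, which has mean $\sigma^2\Psi(t)$. The covariance of two of its terms at lag $h$ is $\sigma^4\{\Psi(h)^2+\Psi(h+t)\Psi(h-t)\}$, which tends to zero as $|h|\to\infty$. So the variance of the average tends to zero. \qed

\begin{thebibliography}{99}\small

\bibitem[Aza\"is and Wschebor(2009)]{azais2009}
Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

\bibitem[Berkson(1950)]{berkson1950}
Berkson, J. (1950). Are there two regressions? \emph{J. Amer. Statist. Assoc.}, 45:164--180.

\bibitem[Bogachev(1998)]{bogachev1998}
Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

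\bibitem[Borwein and Erd\'elyi(1995)]{borwein1995}
Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

\bibitem[Cervone and Pillai(2015)]{cervone2015}
Cervone, D. and Pillai, N. S. (2015). Gaussian process regression with location errors. arXiv:1506.08256.

\bibitem[Cressie and Kornak(2003)]{cressie2003}
Cressie, N. and Kornak, J. (2003). Spatial statistics in the presence of location error with an application to remote sensing of the environment. \emph{Statist. Sci.}, 18:436--456.

\bibitem[Delaigle et~al.(2006)]{delaigle2006}
Delaigle, A., Hall, P., and Qiu, P. (2006). Nonparametric methods for solving the Berkson errors-in-variables problem. \emph{J. R. Stat. Soc. Ser. B}, 68:201--220.

\bibitem[Gustafsson(2005)]{gustafsson2005}
Gustafsson, M. G. L. (2005). Nonlinear structured-illumination microscopy: wide-field fluorescence imaging with theoretically unlimited resolution. \emph{Proc. Natl. Acad. Sci. USA}, 102:13081--13086.

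\bibitem[Meister(2010)]{meister2010}
Meister, A. (2010). Nonparametric Berkson regression under normal measurement error and bounded design. \emph{J. Multivariate Anal.}, 101:1179--1189.

\bibitem[Nickl(2023)]{nickl2023}
Nickl, R. (2023). \emph{Bayesian Non-linear Statistical Inverse Problems}. EMS Press.

\bibitem[Offen(2026)]{offen2026}
Offen, C. (2026). Gaussian processes with general linear observations at noisy inputs: analysis and physics-informed applications. arXiv:2612.08183.

\bibitem[Rahman and Taskin(2026)]{rahman2026}
Rahman, R. and Taskin, F. (2026). Gaussian process prediction under Gaussian input error: a first-order criterion for local improvement. arXiv:2611.38973.

\bibitem[Ransford(1995)]{ransford1995}
Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

\bibitem[Sacks et~al.(1989)]{sacks1989}
Sacks, J., Welch, W. J., Mitchell, T. J., and Wynn, H. P. (1989). Design and analysis of computer experiments. \emph{Statist. Sci.}, 4:409--423.

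\bibitem[Schennach(2013)]{schennach2013}
Schennach, S. M. (2013). Regressions with Berkson errors in covariates---a nonparametric approach. \emph{Ann. Statist.}, 41:1642--1668.

\bibitem[Schennach and Hu(2013)]{schennachhu2013}
Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. \emph{J. Amer. Statist. Assoc.}, 108:177--186.

\bibitem[Stein(1999)]{stein1999}
Stein, M. L. (1999). \emph{Interpolation of Spatial Data: Some Theory for Kriging}. Springer.

\bibitem[Trefethen(2013)]{trefethen2013}
Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.

\bibitem[Wang(2004)]{lwang2004}
Wang, L. (2004). Estimation of nonlinear models with Berkson measurement errors. \emph{Ann. Statist.}, 32:2559--2579.

\bibitem[Wang et~al.(2020)]{wang2020}
Wang, W., Yue, X., Haaland, B., and Wu, C. F. J. (2020). Gaussian processes with input location error and applications to the composite parts assembly process. arXiv:2002.01526.

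\bibitem[Zhou et~al.(2019)]{zhou2019}
Zhou, S., Pati, D., Wang, T., Yang, Y., and Carroll, R. J. (2019). Gaussian processes with errors in variables: theory and computation. arXiv:1910.06235.

\end{thebibliography}

\end{document}
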